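# Consistency and Inconsistency of Multi-layered Gaussian Priors in Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether the posterior of a multi-layered Gaussian prior finds the true unknown as the noise vanishes. We consider linear inverse problems in dimension $d\le3$ whose forward map smooths by $t$ derivatives. For one hyperprior layer we find a sharp threshold. If $3d+2t<8$, the posterior contracts in $L^2$ at every non-zero piecewise smooth function. If $3d+2t>8$, it is inconsistent at every homogeneous object with smooth boundary on a zero background: the length-scale collapses in part of the background, and the samples oscillate there with an amplitude that does not decay. For such objects the method is therefore consistent in planar X-ray tomography, and inconsistent in three-dimensional tomography and denoising. For non-negative unknowns, any constant negative prior mean restores consistency. We also show that every prior with two or more hyperprior layers is inconsistent at the zero function, and that sufficiently fine Galerkin approximations inherit both failures.

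## 1. Introduction

A prior for Bayesian inversion should have a limit under mesh refinement, and in imaging it should also allow edges. These requirements are difficult to combine [1]. One approach starts from the stochastic partial differential equation (SPDE) of a Matérn field [2] and models the logarithm of the length-scale by another Gaussian field [3, 4]. The construction can be iterated [5]. Emzir, Lasanen, Purisha, Roininen and Särkkä [6] proved that Galerkin approximations of the resulting multi-layered prior converge, and that the posteriors converge for fixed data. Their experiments on denoising and planar tomography show both smoothing and edge preservation. This leaves open whether the limiting posterior approaches the true object as the data improve.

Results of that kind exist for related priors. A random constant length-scale gives adaptive contraction rates [7]. Compositions of Gaussian processes are treated in [8, 9, 10], with constrained layers or a tempered likelihood. Osborne and Teckentrup [11] prove convergence of deep Gaussian process regression for continuous unknowns when the penultimate layer is truncated. The imaging study [12] bounds the length-scale from above and below. We know of no consistency theorem for the untruncated prior of [3, 6].

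It is classical that a posterior can be inconsistent although the prior has full support [13, 14]. A recent example caused by a hyperprior is given in [15]. In the example of Barron, Schervish and Wasserman [14], oscillating densities imitate the true one in the weak topology. Bariletto and Walker [16] argue that, in density estimation, such behaviour needs a contrived prior. The failure found here is also caused by oscillations, but it occurs for an established prior and for the simplest test objects.

The main contribution of this article is a sharp threshold for the prior with one hyperprior layer. Let the forward map smooth by $t$ derivatives in dimension $d$.

- If $3d+2t<8$, the posterior is consistent at every non-zero piecewise smooth function (Theorem 5.2).
- If $3d+2t>8$ and the unknown is a homogeneous object on a zero background, the posterior does not concentrate around any function (Theorem 6.2).
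- At unknowns of positive Sobolev smoothness that are bounded below by a positive constant, the posterior is consistent for all $d$ and $t$ (Theorem 5.2). This gives a simple repair.

All deeper priors are inconsistent at the zero function (Theorem 6.3).

The mechanism can be described informally. To resolve an edge, the log inverse length-scale must rise within a short distance $\delta$. A ridge, which rises and falls again, costs about $\delta^{-3}$ in log prior probability. A ramp, which keeps rising, costs only $\delta^{-2}$. Beyond the ramp the field has variance of order one, but it oscillates so rapidly that the data cannot distinguish it from zero. The ramp has a further cost, since it crosses the length-scales at which the oscillations are visible. The threshold decides which of the two profiles is cheaper.

The proofs use the testing method of Bayesian nonparametrics [17]. The localization of a finite-dimensional hyperparameter through the marginal likelihood goes back to [18, 19]; here the hyperparameter is a field. The operator estimates combine adaptive partitions, as in Birman and Solomyak [20], with Agmon's weighted energy identity [21].

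The article is organized as follows. Section 2 defines the model. Section 3 bounds the evidence from below, and Section 4 derives constraints on the posterior. Sections 5 and 6 prove consistency and inconsistency. Section 7 discusses applications, and Section 8 concludes.

### 1.1. Notation

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and set $\nu=2-d/2$. The norm $\|\cdot\|$ is that of $L^2$ or of the data space, $\|\cdot\|_U$ is the norm of $L^2(U)$, and $|U|$ is the volume. The positive constants $C,c$ may depend on the prior, the forward map and the true unknown, but not on the inverse noise variance $n$. Estimates are meant for large $n$.

The side length of a dyadic cube $Q$ is $r_Q$. We fix a non-negative $\zeta\in C_c^\infty((0,1)^d)$ with $\|\zeta\|=1$, and write $\zeta_Q$ for its rescaled copy on $Q$ with $\|\zeta_Q\|=1$. For disjoint cubes with sides at least $r$,
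$$\Big\|\sum a_Q\zeta_Q\Big\|_{H^t}\le Cr^{-t}|a| .$$
This is clear for integer $t$ and follows by interpolation otherwise. We often use the embedding $H^2\subset C^{0,1/2}$.

## 2. Multi-layered model and measurements

The prior $\Pi$ of [6], with $J\ge1$ hyperprior layers and the exponential link, is defined by
$$(e^{2u_{j-1}}-\Delta)u_j=e^{\nu u_{j-1}}w_j,\qquad j=0,\dots,J. \tag{1}$$
Here $u_{-1}$ is a constant and the $w_j$ are independent white noises. Fixed variance factors in (1) would change only constants. All layers are Hölder continuous [6, Lemma 3.3]. We write
$$u=u_J,\qquad w=w_J,\qquad\theta=u_{J-1},\qquad\kappa=e^\theta .$$
Thus $u$ models the unknown and $1/\kappa$ is its length-scale.

Given $\theta$, the field $u=T_\theta w$ is Gaussian, where $T_\theta=(\kappa^2-\Delta)^{-1}\kappa^\nu$. Its Cameron–Martin space is $H^2$, with norm
$$\|g\|_\theta^2=\|\kappa^{-\nu}(\kappa^2-\Delta)g\|^2\le2\int\big(\kappa^dg^2+\kappa^{-2\nu}|\Delta g|^2\big). \tag{2}$$
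Moreover,
$$\operatorname{Var}(\langle u,\phi\rangle\mid\theta)=\|\kappa^\nu(\kappa^2-\Delta)^{-1}\phi\|^2=\sup_g\frac{\langle g,\phi\rangle^2}{\|g\|_\theta^2}. \tag{3}$$
For disjoint cubes, restricting the supremum to combinations of the $\zeta_Q$ gives the matrix inequality
$$\operatorname{Cov}\big((\langle u,\zeta_Q\rangle)_Q\mid\theta\big)\ge\operatorname{diag}\big(\|\zeta_Q\|_\theta^{-2}\big). \tag{4}$$

The forward map $A$ is a linear operator from $L^2$ into a separable Hilbert space, on which $W$ is a white noise. For some $t\ge0$, we assume
$$Y=Af+n^{-1/2}W,\qquad c\|f\|_{H^{-t}}\le\|Af\|\le C\|f\|_{H^{-t}}. \tag{5}$$
By the Riesz theorem, there is a linear map $\phi\mapsto\phi^*$ with $A^*\phi^*=\phi$ and $\|\phi^*\|\le C\|\phi\|_{H^t}$. Hence $Y(\phi^*)$ is a Gaussian measurement of $\langle f,\phi\rangle$ with variance at most $C\|\phi\|_{H^t}^2/n$.

Let $P_f$ be the law of $Y$, and let $f_0$ be the true unknown. Put $P_0=P_{f_0}$ and $L_f=dP_f/dP_0$. The posterior and the evidence are
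$$\Pi(F\mid Y)=Z_n^{-1}\int_FL_u\,d\Pi,\qquad Z_n=\int L_u\,d\Pi .$$
A property holds *a posteriori* if its posterior probability tends to one in $P_0$-probability. The posterior is *consistent* if $\|u-f_0\|\le\varepsilon$ a posteriori for every $\varepsilon>0$.

We use two classes of unknowns. In both, $\rho$ denotes the distance to the edge set $\Gamma$.

- A bounded function $f_0$ is *piecewise smooth* if it is $C^2$, with bounded derivatives, outside a non-empty closed set $\Gamma$ satisfying $|\{\rho\le x\}|\le Cx$ for all $x>0$.
- A *homogeneous object* is a non-empty finite sum $f_0=\sum a_l1_{D_l}$ with $a_l\ne0$, where the domains $D_l$ have smooth non-empty boundaries and disjoint closures. We set $D=\bigcup D_l$ and $\Gamma=\partial D$, and call $\mathbb T^d\setminus\overline D$ the *background*. For $d=1$, surface measure on $\Gamma$ means counting measure.

Finally, we define $K$ and $k_r$ by
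$$K=n^{1/(d+2t)},\qquad nk_r^{2\nu}r^{4+2t}=1,\qquad\text{so that}\qquad(rk_r)^{2\nu}=(Kr)^{-d-2t}. \tag{6}$$
A field with $\kappa=k_r$ has fluctuations at scale $r$ that are just visible in the data. Note that $k_{1/K}=K$, and that $rk_r\le1$ for $r\ge1/K$.

## 3. Lower bounds for the evidence

We call $M=M_n\to\infty$ an *evidence scale* if $P_0(Z_n\ge e^{-C_0M})\to1$ for some constant $C_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $nAT_\theta T_\theta^*A^*$, and put
$$\mathcal E(\theta)=\sum_i\log(1+\lambda_i^2)+\inf_g\big(\|g\|_\theta^2+n\|A(g-f_0)\|^2\big).$$

**Lemma 3.1.** *Let $M\to\infty$. If $\Pi(\theta\in\Theta_n)\ge e^{-CM}$ and $\mathcal E\le CM$ on $\Theta_n$, then $M$ is an evidence scale. For $J=1$, the first condition holds for $\Theta_n=\{\|\theta-\vartheta\|_\infty\le1\}$ whenever $\|\vartheta\|_{H^2}^2\le CM$.*

*Proof.* Let $b_i$ and $W_i$ be the coordinates of $\sqrt nAf_0$ and $W$ in the eigenbasis. Under $P_0$, Gaussian integration gives
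$$\log\int L_u\,\Pi(du\mid\theta)=\frac12\sum_i\Big[\frac{\lambda_iW_i^2}{1+\lambda_i}-\log(1+\lambda_i)-\frac{b_i^2+2b_iW_i}{1+\lambda_i}\Big]. \tag{7}$$
The infimum in $\mathcal E$ equals $\sum b_i^2/(1+\lambda_i)$. Both $\log(1+\lambda)-\lambda/(1+\lambda)$ and $\lambda^2/(1+\lambda)^2$ are at most $\log(1+\lambda^2)$. Hence (7) has mean at least $-\mathcal E(\theta)/2$ and variance at most $\mathcal E(\theta)$.

By Jensen's inequality, $\log Z_n-\log\Pi(\Theta_n)$ is at least the prior average of (7) over $\Theta_n$. Chebyshev's inequality now proves the first claim. The second follows from the Cameron–Martin formula and the symmetry of the ball, since $u_0$ has Cameron–Martin space $H^2$. ∎

To estimate the eigenvalues we use the following identity. If $V$ is bounded, $\omega$ is positive and Lipschitz, $g\in H^2$ and $z=\omega g$, then integration by parts gives
$$\|\nabla z\|^2+\int\big(V-|\nabla\log\omega|^2\big)z^2=\langle\omega z,(V-\Delta)g\rangle. \tag{8}$$

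For a 2-Lipschitz function $R:\mathbb T^d\to(0,1]$ and $0<\varepsilon<1/10$, let $\mathcal P(R,\varepsilon)$ be the partition into maximal dyadic cubes with $r_Q\le\varepsilon\inf_QR$. By maximality, $r_Q\ge c\varepsilon\sup_QR$. The partition therefore has at most $C\varepsilon^{-d}\int R^{-d}$ cubes.

**Lemma 3.2.** *Let $R$ be as above and put $\mu=\kappa+1/R$. Suppose that $|\nabla\log\omega|\le q/R+\kappa/2$. Then, with $C$ depending only on $d,A,q$,*
$$\lambda_i\le Cn\Big(\sup\frac{R^t}{\omega\mu}\Big)^2\Big(\sup\frac{\omega\kappa^\nu}{\mu}\Big)^2\qquad\text{for }i\ge C\int R^{-d}.$$

*Proof.* Take $\varepsilon^{-2}\ge2q^2+1$. On each $Q\in\mathcal P(R,\varepsilon)$, require that $z=\omega g$ has mean zero and that $g$ is orthogonal to the polynomials of degree at most $t$. These are at most $C\int R^{-d}$ linear conditions on $g\in H^2$.

The Poincaré inequality gives $\|\nabla z\|\ge\varepsilon^{-1}\|z/R\|$. With $V=\kappa^2$, the left side of (8) is then at least $\|\mu z\|^2/4$. Therefore
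$$\|\mu\omega g\|\le4\sup(\omega\kappa^\nu/\mu)\,\|g\|_\theta .$$
The Bramble–Hilbert estimate $\inf_p\|\phi-p\|_Q\le Cr_Q^t|\phi|_{H^t(Q)}$, with $p$ ranging over the same polynomials, holds also for fractional $t$ [22]. By duality it gives $\|g\|_{H^{-t}}\le C\|R^tg\|$. The claim follows from (5) and the min–max principle. ∎

We apply these lemmas to a constant profile, a ridge and a ramp. It will be essential that the third bound has no logarithmic factor.

**Lemma 3.3.** *For $J=1$, the following are evidence scales.*

*(a) $M=n^{d/(d+2s+2t)}\log n$, if $f_0\in H^s$ with $0<s\le1$.*

*(b) $M=n^{3d/(3d+4+8t)}\log^2n$, if $f_0$ is piecewise smooth and $t\le4$.*

*(c) $M=K^{2d/3}$, if $f_0$ is a homogeneous object.*

*Proof.* In each case we choose $\vartheta$ and bound $\mathcal E(\theta)$ for $\|\theta-\vartheta\|_\infty\le1$. We begin with two observations.

First, suppose that $|\vartheta|\le C\log n$ and that $\kappa\le Ck_{R_1}$ pointwise, where $R_1$ is 1-Lipschitz and $1/K\le R_1\le1$. For $0<m\le1$, apply Lemma 3.2 with $R=mR_1$ and $\omega=R^{t+1}$. It gives $\lambda_i\le Cm^{2t+4}$ for $i\ge Cm^{-d}\int R_1^{-d}$. Since $\lambda_1\le n^C$, summation over dyadic $m$ and (6) yield
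$$\sum_i\log(1+\lambda_i^2)+\int\kappa^d\le C\log n\int R_1^{-d}. \tag{9}$$

Second, a piecewise smooth $f_0$ satisfies $\|f_0(\cdot+x)-f_0\|^2\le C|x|$. Hence $\sum_{|\xi|\ge m}|\widehat f_0(\xi)|^2\le C/m$, and in particular $f_0\in H^{1/4}$. Let $f_r$ be its mollification at scale $r$, by a smooth kernel supported in the unit ball whose moments of orders $1,\dots,\lceil t\rceil+1$ vanish. Summation over dyadic frequency shells gives the first of the bounds
$$\|f_r-f_0\|_{H^{-t}}^2\le Cr^{1+2t},\qquad|f_r|\le C,\qquad|\Delta f_r|\le Cr^{-2}1_{\{\rho\le r\}}+C. \tag{10}$$
The other two are immediate. For a homogeneous object, the final $+C$ can be omitted.

(a) Take $R_1=r=n^{-1/(d+2s+2t)}$ and $\vartheta=\log k_r$. Let $g$ be the Fourier truncation of $f_0$ at frequency $1/r$. By (2) and (6),
$$\|g\|_\theta^2+n\|A(g-f_0)\|^2\le C\big(k_r^d+k_r^{-2\nu}r^{2s-4}+nr^{2s+2t}\big)\le Cr^{-d}.$$
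Together with (9), this proves (a).

(b) Put $r=n^{-4/(3d+4+8t)}$, $\delta=r^{d/4}$ and $\bar r=r^{3/4}$. Then $1/K\le r\le\bar r\le\delta$, and
$$\delta^{-3}=\delta r^{-d}=\bar r^{-d}=nr^{1+2t}=M/\log^2n .$$
Choose a smooth $\chi$ with values in $[0,1]$, equal to one where $\rho\le\delta$ and to zero where $\rho\ge2\delta$, with $|\nabla^j\chi|\le C\delta^{-j}$. Set
$$\vartheta=\chi\log k_r+(1-\chi)\log k_{\bar r},\qquad R_1=\min\{r+(\rho-2\delta)_+,\bar r\}.$$
Then $\|\vartheta\|_{H^2}^2\le CM$, and (9) applies with $\int R_1^{-d}\le C\delta^{-3}$. For $g=f_r$, the remaining terms of $\mathcal E$ are at most
$$C\big(nr^{1+2t}+k_r^{-2\nu}r^{-3}+k_{\bar r}^{-2\nu}\big)=C\big(2nr^{1+2t}+nr^{3+3t/2}\big)\le CM,$$
where we used $t\le4$.

(c) Choose a smooth $v$ that is negative in $D$ and positive in the background, with $|\nabla v|\le1$ and $|v|\ge c\rho$. Put
$$S=K^{d/3}/6,\qquad\vartheta=\log K+Sv .$$
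Then $M\asymp S^2\asymp K^d/S$, $K^{d-1}\le M$ and $\|\vartheta\|_{H^2}^2\le CM$. The function $g=f_{1/K}$ vanishes where $v>1/K$, and $\kappa\asymp K$ where $\rho\le1/K$. By (2) and (10),
$$\|g\|_\theta^2+n\|A(g-f_0)\|^2\le CK^d\int_{\{v\le1/K\}}e^{dSv}+CK^{d-1}\le CM .$$

It remains to bound the eigenvalues. For $0<m\le S$, put
$$r=m/K,\qquad b=\max(0,-\log m),\qquad y=Sv-b,\qquad K'=Ke^b .$$
Thus $\kappa\asymp K'e^y$ and $rK'\ge1$. Define
$$R=\min\{r(1+|y|)^2,\ r+|y|/S,\ 1\},\qquad\omega=(R/r)^{t+1}e^{-y_+}.$$
The first entry of the minimum is below the second only if $rS(2+|y|)\le1$, so $R$ is 2-Lipschitz. Where $y>0$ we have $\kappa\ge K/e\ge2S$. Hence Lemma 3.2 applies with $q=2t+2$.

Use $\mu\ge1/R$ where $y\le0$, and $\mu\ge\kappa$ where $y>0$. Since $1\le R/r\le(1+|y|)^2$, this gives
$$\frac{R^t}{\omega\mu}\le Cr^{t+1},\qquad\frac{\omega\kappa^\nu}{\mu}\le CrK'^{\nu}(1+|y|)^{2t+4}e^{-|y|/2}\le CrK'^{\nu}.$$
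From $|\{|y|\le x\}|\le C(x+b)/S$, we obtain
$$\int R^{-d}\le C\big((1+b)r^{-d}/S+r^{1-d}+\log(2/r)\big).$$
Consequently,
$$\begin{aligned}\lambda_i&\le Cm^{2t+4}&&\text{for }i\ge CM/m,&&1\le m\le S,\\ \lambda_i&\le Cm^{2t+d}&&\text{for }i\ge CMm^{-d}\log(e/m),&&0<m\le1.\end{aligned} \tag{11}$$
Also $\lambda_1\le e^{CS}$. Grouping the indices according to dyadic values of $m$, we find
$$\sum_i\log(1+\lambda_i^2)\le C\frac MS\,S+CM\sum_{m\ge1}\frac{\log(2m)}m+CM\sum_{m\le1}m^{d+4t}\log\frac em\le CM.\qquad∎$$

**Remark 1.** The power of $n$ in (b) is smaller than that in (c) exactly when $3d+2t<8$.

## 4. Constraints on the posterior

Let $M$ be an evidence scale. For an event $F_n$ and a test $\varphi_n$, Fubini's theorem gives
$$\mathbb E_0\Pi(F_n\mid Y)\le o(1)+\mathbb E_0\varphi_n+e^{C_0M}\int_{F_n}\mathbb E_u(1-\varphi_n)\,d\Pi. \tag{12}$$
In particular, events of prior probability $o(e^{-C_0M})$ fail a posteriori.

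**Lemma 4.1.** *Let $\phi_1,\dots,\phi_m$ be deterministic functions, possibly depending on $n$, with $\|\sum a_i\phi_i\|_{H^t}\le Cr^{-t}|a|$. Then, a posteriori,*
$$\sum_i\langle u-f_0,\phi_i\rangle^2\le C(M+m)r^{-2t}/n .$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the $\phi_i^*$. The left side is at most $Cr^{-2t}\|PA(u-f_0)\|^2$. Reject when $n\|P(Y-Af_0)\|^2>C'(M+m)$. Against the alternatives $n\|PA(u-f_0)\|^2\ge4C'(M+m)$, both errors are at most $\mathbb P(\chi_m^2\ge C'(M+m))$. This is below $e^{-2C_0M}$ for large $C'$, so (12) applies. ∎

In the next three lemmas, $J=1$ and $M\ge n^c$. By Borell's inequality [17], outside prior probability $e^{-2C_0M}$ the field $\theta$ is within uniform distance one of an $H^2$-ball of radius $C\sqrt M$. This ball can be covered by $\exp(CM^{d/4})$ uniform balls of radius one [20]. Hence there is a deterministic set $\mathcal N$ of smooth functions, with $\log\#\mathcal N=o(M)$, such that a posteriori some $\vartheta\in\mathcal N$ satisfies
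$$\|\theta-\vartheta\|_\infty\le2,\qquad\|\vartheta\|_{H^2}^2\le CM. \tag{13}$$
From now on, $\vartheta$ denotes the first such element in a fixed ordering of $\mathcal N$.

We first show that visible oscillations can occupy only a limited number of cubes.

**Lemma 4.2.** *For every $B$ there is a constant $C_B$ such that the following holds a posteriori. For every dyadic $r\in[1/K,1]$, fewer than $C_BM$ dyadic cubes of side $r$ satisfy $|\vartheta-\log k_r|\le B$ throughout.*

*Proof.* For each pair $(\vartheta,r)$ violating the claim, select $m=\lceil C_BM\rceil$ such cubes, and let $X=(Y(\zeta_Q^*))_Q$. Under $P_0$ we have $X\sim N(x_0,\Sigma)$, where $0<\Sigma\le Cr^{-2t}n^{-1}I$.

Let $\|\theta-\vartheta\|_\infty\le2$. By (2) and (6), $\|\zeta_Q\|_\theta^2\le Cnr^{2t}$, with $C$ depending on $B$. By (4), after $u$ is integrated out, $X$ is Gaussian with covariance at least $(1+2a)\Sigma$. Here $a>0$ depends on $B$ but not on $C_B$.

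Reject when $|\Sigma^{-1/2}(X-x_0)|^2>(1+a)m$. By Anderson's inequality and the chi-square tail bounds, both errors are at most $e^{-cm}$. Take the maximum of these $e^{o(M)}$ tests, and apply (12) with $C_B$ large. ∎

**Lemma 4.3.** *Let $\|\theta-\vartheta\|_\infty\le2$ and $k\ge1$. If $d=1$, assume also that $|\vartheta'|\le k/10$. Then:*

*(i) The operator $\kappa^\nu(\kappa^2+k^2-\Delta)^{-1}$ has norm at most $Ck^{-d/2}$ on $L^2$.*

*(ii) If $|\phi|\le1$ and $\phi$ vanishes where $\vartheta<\log k-2$, then $\operatorname{Var}(\langle u,\phi\rangle\mid\theta)\le Ck^{-d}$.*

*Proof.* In (i), let $V=\kappa^2+k^2$ and $\|\phi\|\le1$. In (ii), let $V=\kappa^2$. In both cases $V\ge ck^2$ wherever $\phi\ne0$, and we must bound $\|\kappa^\nu g\|$ for $g=(V-\Delta)^{-1}\phi$.

Identity (8) with $\omega=1$ gives $\|V^{1/2}g\|\le C/k$. Moreover $\|g\|\le Ck^{-2}$. This is immediate in (i). In (ii) it follows from the maximum principle, because $|\phi|\le Ck^{-2}V$. For $d\ge2$ we have $\nu\le1$, so Hölder's inequality gives
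$$\|\kappa^\nu g\|\le\|\kappa g\|^\nu\|g\|^{1-\nu}\le Ck^{-d/2}.$$

For $d=1$, take $\omega=\max(k,e^\vartheta)^{1/2}$. Then $|\nabla\log\omega|^2\le V/2$, and (8) gives
$$\|\kappa^{3/2}g\|\le C\|\omega V^{1/2}g\|\le C\|\omega V^{-1/2}\phi\|\le Ck^{-1/2}.\qquad∎$$

Part (ii) says that a field with a short length-scale averages to zero. The data exclude this wherever $f_0$ stays away from zero.

**Lemma 4.4.** *Let $0<\eta\le1/10$ and $M\le K^{d-10\eta}$. Let $U$ be a smooth domain or the whole torus, and suppose that $f_0\ge c$ on $U$ or $f_0\le-c$ on $U$. Then, a posteriori,*
$$|U\cap\{\vartheta\ge(1-\eta)\log K\}|\le K^{-\eta}.$$

*Proof.* Put $k=K^{1-\eta}$, and suppose that $\vartheta\in\mathcal N$ violates the claim. Divide the torus into dyadic cubes of side $\tau\asymp K^{-4/5}$. On each such cube $Q$ there is an affine function $p$ with
$$\sup_Q|\vartheta-p|^2\le C\tau^{4-d}\|\nabla^2\vartheta\|_Q^2 .$$
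Discard the cubes where the left side exceeds one, and those meeting $\partial U$. Their total volume is at most $C(M\tau^4+\tau)\le CK^{-1/5}$. In each remaining cube,
$$\{\vartheta\ge\log k\}\subset\{p\ge\log k-1\}\subset\{\vartheta\ge\log k-2\}.$$
The middle set is cut out by a half-space. It is therefore filled by dyadic cubes of side $h\asymp1/K$, up to a fraction $CK^{-1/5}$ of the large cube. We obtain cubes of side $h$ in $U\cap\{\vartheta\ge\log k-2\}$, of total volume at least $K^{-\eta}/2$.

Summing over these cubes, put $\phi=ch^{d/2}\sum\zeta_Q$, so that $|\phi|\le1$. Then $|\langle f_0,\phi\rangle|\ge cK^{-\eta}$ and $\|\phi\|_{H^t}^2/n\le CK^{-d}$. Under $P_0$, the statistic $Y(\phi^*)$ has mean $\langle f_0,\phi\rangle$ and variance at most $CK^{-d}$. Given $\theta$ as in (13), it is centred with variance at most $Ck^{-d}$, by Lemma 4.3. For $d=1$, that lemma applies because $|\vartheta'|\le C\sqrt M=o(k)$.

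The midpoint test has both errors at most $\exp(-cK^{d-5\eta})$. Take the maximum over $\mathcal N$ and apply (12). ∎

The last lemma holds for every $J$. It shows that a short length-scale prevents concentration.

**Lemma 4.5.** *There is a constant $c_0>0$ with the following property. Let $U$ be a dyadic cube and $k\ge1/r_U$. Suppose that $\kappa\ge k$ on $U$, and that $\theta$ oscillates by at most $5$ on subcubes of side at most $1/k$. Then, for every $f\in L^2$,*
$$\Pi\big(\|u-f\|_U^2\le c_0|U|\ \big|\ \theta\big)\le\exp(-c_0|U|k^d).$$
*If $k^d\ge n$, the same holds for $\Pi(\,\cdot\mid\theta,Y)$.*

*Proof.* Partition $U$ into dyadic cubes with $r_Q\le1/k$ and $r_Q\kappa\asymp1$ on $Q$. Then $\|\zeta_Q\|_\theta^2\le C/|Q|$, so the covariance in (4) is at least $c\operatorname{diag}(|Q|)$.

The conditional posterior is Gaussian, with squared Cameron–Martin norm $\|g\|_\theta^2+n\|Ag\|^2\le\|g\|_\theta^2+Cn\|g\|^2$. It satisfies the same covariance bound when $n\le k^d\le1/|Q|$.

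By the inequalities of Bessel and Anderson, either probability is at most $\mathbb P(\sum|Q|X_Q^2\le Cc_0|U|)$, with independent standard normal $X_Q$. We have $\mathbb E\exp(-k^d|Q|X_Q^2)\le\exp(-k^d|Q|/2)$. Markov's inequality proves the claim for small $c_0$. ∎

## 5. Consistency analysis

We first show that the posterior contracts whenever short length-scales are confined to a small set.

**Lemma 5.1.** *Let $J=1$ and $f_0\in H^s$ for some $s>0$. Let $M$ be an evidence scale with $n^c\le M\le K^{d-10\eta}$, where $0<\eta\le1/10$. Put $E=\{\vartheta\ge(1-\eta)\log K\}$. If $|E|\le n^{-c}$ a posteriori, then $\|u-f_0\|\le n^{-c'}$ a posteriori for some $c'>0$.*

*Proof.* Let $k=K^{1-\eta/2}$, $V=\kappa^2+k^2$ and $G=(V-\Delta)^{-1}$. The SPDE can be written as
$$u=\xi+k^2Gu,\qquad\xi=G\kappa^\nu w .$$

*Step 1: $\xi$ is small.* In terms of the kernel of $G$,
$$\mathbb E(\|\xi\|^2\mid\theta)=\int\kappa(y)^{2\nu}\|G(\cdot,y)\|^2dy. \tag{14}$$
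For $m\ge1$, let $G_m$ be the periodic Green function of $m^2-\Delta$. It satisfies $\|G_m1_{\{|x|\ge\tau\}}\|\le Cm^{-\nu}e^{-m\tau/2}$ for all $\tau\ge0$. For $d=3$, also $G_m(x)\le C/|x|$.

By the maximum principle, $0\le G(x,y)\le G_k(x-y)$. The integrand in (14) is therefore at most $CK^{-\nu\eta}$ outside $E$, and at most $C$ where $\kappa(y)\le k$.

Now let $\kappa(y)>k$, and suppose that $\vartheta$ oscillates by at most one on the ball $B(y,\tau)$. With $m=e^{-5}\kappa(y)$, we have $V\ge m^2$ on that ball. The resolvent identity and positivity give
$$G(\cdot,y)\le G_m(\cdot-y)+m^2G\big[1_{B(y,\tau)^c}G_m(\cdot-y)\big].$$
Hence $\|G(\cdot,y)\|\le Cm^{-\nu}(1+m^2e^{-m\tau/2})$, and the integrand is bounded whenever $m\tau\ge cm^\eta$.

For $d\le2$, the space $H^2$ embeds in $C^{0,\alpha}$ for every $\alpha<1$. We may then take $\tau=K^{-1+4\eta}$, which covers all remaining $y$. For $d=3$ we take $\tau=c/M\ge c/n$, which covers all $y$ with $\kappa(y)\ge n^2$.

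It remains to consider $d=3$ and the points $y\in E$ with $\kappa(y)\le n^2$. The region $|x-y|\le n^{-2}$ contributes at most $C|E|$ to $\iint\kappa(y)G(x,y)^2$. Since $G[\kappa^2]\le G[V]=1$, the rest is at most
$$\Big(\iint\kappa(y)^2G(x,y)\Big)^{1/2}\Big(\int_E\int_{|x-y|>n^{-2}}G(x,y)^3\,dx\,dy\Big)^{1/2}\le C(|E|\log n)^{1/2}.$$

Thus (14) is bounded by a negative power of $n$. By Lemma 4.3(i) and Gaussian concentration, $\|\xi\|$ exceeds the square root of (14) by more than $K^{-\eta}$ with conditional prior probability at most $\exp(-cK^{d-5\eta})$. By (12), $\|\xi\|\le n^{-c}$ a posteriori, with a new constant $c$.

*Step 2: frequency splitting.* Let $P$ be the projection onto frequencies at most $k'=K^{1-\eta/4}$. Lemma 4.1, applied to the Fourier basis, gives a posteriori
$$\|P(u-f_0)\|^2\le Ck'^{\,d+2t}/n=Cn^{-\eta/4}.$$
Identity (8) gives $\|\nabla Gu\|\le\|u\|/k$, and so
$$\|(I-P)u\|\le\|\xi\|+CK^{-\eta/4}\|u\|.$$
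These bounds first imply $\|u\|\le C$. Together with $\|(I-P)f_0\|\le Ck'^{-s}$, they then imply the claim. ∎

**Theorem 5.2.** *Let $J=1$. Suppose that either*

*(i) $3d+2t<8$, and $f_0$ is piecewise smooth with $\|f_0\|>0$; or*

*(ii) $d\le3$ and $t\ge0$ are arbitrary, $f_0\in H^s$ for some $s>0$, and $\operatorname{ess\,inf}f_0>0$.*

*Then there is $\gamma>0$ such that $\Pi(\|u-f_0\|\le n^{-\gamma}\mid Y)\to1$ in $P_0$-probability.*

*Proof.* In case (ii), take $M$ from Lemma 3.3(a) and $\eta$ small. Apply Lemma 4.4 with $U=\mathbb T^d$, and then Lemma 5.1.

In case (i) we have $d\le2$ and $t<4$. Take $M$ from Lemma 3.3(b). By Remark 1, $M^{3/2}\le K^{d-c}$. Let $\eta\le1/30$ be small, and put
$$k=K^{1-\eta},\qquad F=\{\log k\le\vartheta\le\log k+1\}.$$
Choose a dyadic $r\ge1/K$ with $k_r\asymp k$, so that $r\le C/k$. On cubes of side $r$, the oscillation of $\vartheta$ is at most $C\sqrt Mr^{9/10}\le1$. Lemma 4.2 therefore gives $|F|\le CMk^{-d}$ a posteriori.

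Let $\psi=\min\{1,(\vartheta-\log k)_+\}$. Since $H^1\subset L^p$ for every finite $p$,
$$\|\nabla\psi\|_{L^1}\le\int_F|\nabla\vartheta|\le C_p\sqrt M\,(Mk^{-d})^{1-1/p}\le n^{-c},$$
provided that $\eta$ is small and $p$ is large.

There is a ball on which $f_0$ has one sign and stays away from zero. By Lemma 4.4, $\psi$ vanishes on at least half of this ball. The Poincaré inequality gives $\|\psi\|_{L^1}\le Cn^{-c}$, and hence $|\{\vartheta\ge\log k+1\}|\le Cn^{-c}$. Lemma 5.1 now applies with $\eta/2$ in place of $\eta$. ∎

## 6. Inconsistency analysis

### 6.1. One hyperprior layer

In this subsection $J=1$, $3d+2t>8$, and $f_0$ is a homogeneous object. We use the evidence scale $M=K^{2d/3}$. For a constant $\Lambda\ge1$, let $r$ be the smallest dyadic number with $nr^{1+2t}\ge\Lambda M$. Then $(Kr)^{1+2t}\ge\Lambda$. For fixed $\Lambda$,
$$r\asymp K^{-(d/3+2t)/(1+2t)},\qquad r^2M\le C,\qquad Mr^d=o(M^{-1/3}). \tag{15}$$
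The last relation is equivalent to $3d+2t>8$.

We first show that the posterior has to shorten the length-scale along the edge.

**Lemma 6.1.** *If $\Lambda$ is large enough, then a posteriori the set*
$$\Gamma_1=\Big\{p\in\Gamma:\ \sup_{B(p,2r)}\vartheta\ge\log k_r-2\Big\}$$
*has surface measure at least $c$.*

*Proof.* The constants in this proof do not depend on $\Lambda$. By (6), $rk_r$ is as small as we wish when $\Lambda$ is large, and $r^4k_r^{2\nu}M\le r/\Lambda$.

Choose $m\asymp r^{1-d}$ disjoint balls $B_i$ of radius $r$ centred on $\Gamma$. Fix a smooth $\beta$, compactly supported in the unit ball, with $\int_{\{x_1<0\}}\Delta\beta\ne0$. Let $\beta_i$ be its $L^2$-normalized copy in $B_i$, with the first axis along the normal of $\Gamma$, and put $\psi_i=r^2\Delta\beta_i$. Since $\Gamma$ is smooth,
$$\langle f_0,\psi_i\rangle^2\ge cr^d. \tag{16}$$

*Step 1: replacing $u$ by a function in $H^2$.* Put $R=r+\rho$. Let $\Phi$ consist of the $\psi_i$ and of the $\zeta_Q$ with $Q\in\mathcal P(R,\varepsilon)$, for a small fixed $\varepsilon$. Then $\#\Phi\le C(r^{1-d}+\log n)\le CM$.

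Let $P$ be the orthogonal projection onto the span of $T_\theta^*\Phi$, and set $F=Pw$ and $g=T_\theta F$. Then $g\in H^2$, and $\langle g,\phi\rangle=\langle u,\phi\rangle$ for all $\phi\in\Phi$. Under the prior, given $\theta$, the variable $\|F\|^2$ is chi-square with at most $CM$ degrees of freedom. By (12) and Lemma 4.1, we have a posteriori
$$(\kappa^2-\Delta)g=\kappa^\nu F,\qquad\|F\|^2\le CM,\qquad\sum_{\phi\in\Phi}\langle g-f_0,\phi\rangle^2\le Cr/\Lambda. \tag{17}$$

*Step 2: the size of $g$ near the edge.* Let $\mathcal I$ be the set of indices $i$ for which $\kappa\le k_r$ on $B_i$. For $i\in\mathcal I$,
$$r^2\|\Delta g\|_{B_i}\le(rk_r)^2\|g\|_{B_i}+r^2k_r^\nu\|F\|_{B_i}. \tag{18}$$
We claim that
$$\sum_{i\in\mathcal I}\|g\|_{B_i}^2\le C(r^dM+r). \tag{19}$$

For $d=1$, each $B_i$ contains two intervals $Q$ of the partition, of length comparable to $r$. By (17), they satisfy $|\langle g,\zeta_Q\rangle|\le Cr^{1/2}$. These two functionals determine an affine function, so $\|g\|_{B_i}\le Cr^{1/2}+Cr^2\|g''\|_{B_i}$. Inserting (18) and absorbing its first term proves (19).

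For $d\ge2$, put $\omega=r/R$ and
$$X^2=\|\omega\nabla g\|^2+\|\omega\kappa g\|^2,\qquad X_0=\|\omega g/R\|.$$
On each cube of the partition, $\|g\|_Q\le Cr_Q\|\nabla g\|_Q+C|\langle g,\zeta_Q\rangle|$. We multiply by $\sup_Q(\omega/R)$, square and sum. Using (17), the boundedness of $f_0$ and $\int r^2R^{-4}\le C/r$, we obtain for small $\varepsilon$
$$X_0\le X/4+Cr^{-1/2}.$$
Since $\nu\le1$, we have $\omega\kappa^\nu\le r^{1-\nu}(\kappa+1/R)$. Also $|\nabla\omega|\le\omega/R$. Testing the equation in (17) with $\omega^2g$ gives
$$X^2\le r^{1-\nu}(X+X_0)\|F\|+2XX_0 .$$
The last two displays imply $X_0\le C(r^{1-\nu}\sqrt M+r^{-1/2})$. As $\omega/R\ge1/(4r)$ on the balls, (19) follows.

*Step 3: counting.* We have $|\langle g,\psi_i\rangle|\le r^2\|\Delta g\|_{B_i}$ and $(rk_r)^4r^dM\le r^4k_r^{2\nu}M\le r/\Lambda$. Combining (16)–(19) gives
$$\#\mathcal I\le C\big((rk_r)^4+\Lambda^{-1}\big)r^{1-d}.$$
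For large $\Lambda$ this is at most $m/2$. Finally, $\Gamma\cap B_i\subset\Gamma_1$ for every $i\notin\mathcal I$. ∎

**Theorem 6.2.** *Let $J=1$ and $3d+2t>8$, and let $f_0$ be a homogeneous object. There is $c>0$ such that, a posteriori, the background contains a cube of side at least $c$ on which the length-scale satisfies*
$$1/\kappa\le\exp\big(-c\,n^{d/(3d+6t)}\big).$$
*Moreover,*
$$\sup_{f\in L^2}\Pi\big(\|u-f\|_{\mathbb T^d\setminus\overline D}\le c\ \big|\ Y\big)\longrightarrow0\qquad\text{in }P_0\text{-probability}.$$
*In particular, the posterior is inconsistent at $f_0$.*

*Proof.* Fix $\Lambda$ as in Lemma 6.1. For $p\in\Gamma$, let $x_p(s)$, $|s|\le s_0$, be the unit-speed normal segment through $p$, with $s>0$ in the background. For small fixed $s_0$, the map $(p,s)\mapsto x_p(s)$ is a diffeomorphism onto a neighbourhood of $\Gamma$. Write $\vartheta_p(s)=\vartheta(x_p(s))$. We will find one segment on which $\vartheta$ is forced to be a ramp.

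*Step 1: regular segments.* By (13), $\int_\Gamma\int|\vartheta_p''|^2\,ds\,dp\le CM$. Let $O(p)$ be the largest oscillation of $\vartheta$ on the balls $B(x_p(s),2r)$, $|s|\le s_0$. On any such ball $B$, the Sobolev inequality gives
$$(\operatorname{osc}_B\vartheta)^2\le Cr^{2-d}\|\nabla\vartheta\|_B^2+Cr^{4-d}\|\nabla^2\vartheta\|_B^2 .$$
We take the supremum over $s$ and integrate over $p$. For every shift $z$, the one-dimensional Sobolev inequality gives $\int_\Gamma\sup_s|\nabla\vartheta(x_p(s)+z)|^2dp\le CM$. Averaging over $|z|\le2r$ shows that the first term contributes at most $Cr^2M$.

For the second term, enlarge $B$ to the $2r$-neighbourhood of the segment. A given point lies in this neighbourhood only for a set of $p$ of measure at most $Cr^{d-1}$. The contribution is thus at most $Cr^3M$. By (15), $\int_\Gamma O(p)^2dp\le C$.

Markov's inequality now gives a set $\Gamma_2\subset\Gamma_1$ of measure at least $c$, and a constant $C_1$, such that for $p\in\Gamma_2$
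$$O(p)\le C_1,\qquad|\vartheta_p'(s)-\vartheta_p'(s')|\le C_1\sqrt{M|s-s'|}. \tag{20}$$
Put $a=\log k_r-2-C_1$ and $b=\log K$. Then $a<b$, and $\vartheta_p(0)\ge a$ for $p\in\Gamma_2$.

*Step 2: occupation lengths.* As $r'$ runs through the dyadic numbers in $[1/K,r]$, the values $\log k_{r'}$ form a progression with fixed step between $a+O(1)$ and $b+O(1)$.

Let $p\in\Gamma_2$ and $\vartheta_p(s)\in[a-1,b+1]$. By (20), the point $x_p(s)$ lies in a cube of some such side $r'$ that is counted in Lemma 4.2, for a fixed $B$. These cubes have total volume at most $CMr^d$. If $\vartheta_p(s)\in[b-1,b]$, we can take $r'\asymp1/K$, and the volume is at most $CMK^{-d}=CM^{-1/2}$. In addition, Lemma 4.4 with $\eta=1/30$ gives $|D\cap\{\vartheta\ge b-1\}|=o(1)$.

By Fubini's theorem and Markov's inequality, some $p\in\Gamma_2$ satisfies all three bounds
$$|\{s:\vartheta_p(s)\in[a-1,b+1]\}|\le CMr^d=o(M^{-1/3}), \tag{21}$$
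$$|\{s:\vartheta_p(s)\in[b-1,b]\}|\le CM^{-1/2}, \tag{22}$$
$$|\{s<0:\vartheta_p(s)\ge b-1\}|=o(1). \tag{23}$$

*Step 3: the profile cannot turn back.* Suppose that $\vartheta_p$ had a critical point in $|s|\le s_0/2$ with value in $[a,b]$. By (20), it would stay in $[a-1,b+1]$ on an interval of length $cM^{-1/3}$. This contradicts (21).

Start at $s=0$ and, if $\vartheta_p(0)<b$, move in the direction in which $\vartheta_p$ increases. By the preceding paragraph and (21), we reach a point $s_1=o(1)$ with $\vartheta_p(s_1)\ge b$. By (23), there is a point $s_2<s_1$ with $s_2=o(1)$ and $\vartheta_p(s_2)<b-1$.

Between these points $\vartheta_p$ crosses $[b-1,b]$ upwards. By (22) and the mean value theorem, some $s_3=o(1)$ satisfies
$$\vartheta_p(s_3)\ge b-1,\qquad\vartheta_p'(s_3)\ge c\sqrt M .$$
By (20), the derivative remains above $c\sqrt M/2$ on $[s_3,s_3+c']$, where $c'\le s_0/2$ is a positive constant. Hence $\vartheta\ge c\sqrt M$ at a background point whose distance from $\Gamma$ is bounded below.

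*Step 4: conclusion.* The $C^{0,1/2}$-norm of $\vartheta$ is at most $C\sqrt M$. Therefore $\theta\ge c\sqrt M$ on a dyadic cube $U$ of fixed size in the background. Since $\sqrt M=n^{d/(3d+6t)}$, this is the first claim.

The event just described depends only on $\theta$. On this event, Lemma 4.5 applies to $\Pi(\,\cdot\mid\theta,Y)$ with $k=e^{c\sqrt M}$, uniformly in $f$. Integration over the posterior of $\theta$ proves the second claim. ∎

**Remark 2.** Suppose that the likelihood is tempered, so that $L_u$ is replaced by $L_u^\alpha$ with a fixed $\alpha\in(0,1)$. For $t=0$, full prior support gives consistency by the argument of Walker and Hjort [23]. For $t>0$, however, Theorem 6.2 remains true.

Indeed, (7) then holds with $\alpha n$ and $\sqrt\alpha W$ in place of $n$ and $W$. Its mean is still at least $-CM$, because (11) gives $\sum\log(1+\lambda_i)\le CM$ when $t>0$. By Jensen's inequality, (12) holds with its last integral raised to the power $\alpha$, which changes only the constants in our tests. The rest of the proof is unchanged.

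### 6.2. Several hyperprior layers

For deeper priors, the failure occurs in every dimension when there is no object at all.

**Theorem 6.3.** *Let $J\ge2$, $d\le3$, $t\ge0$ and $f_0=0$. Then, a posteriori, $\kappa\ge n^{1/10}$ everywhere and $\|u\|^2\ge c_0$.*

*Proof.* Let $z$ be the $(J-1)$-fold iterated logarithm of $n$, and put $M=\log^2z$. A bar denotes the mean over the torus. For any bounded operator $T:L^2\to H^2$, Kolmogorov's criterion gives
$$\mathbb E\|Tw\|_{C^{0,1/4}}\le C\|T\|_{L^2\to H^2}. \tag{24}$$

*Step 1: $M$ is an evidence scale.* Suppose that $\|u_{j-1}+a\|_\infty\le1$ for a large number $a$. The equation gives $\|\Delta T_{u_{j-1}}F\|\le Ce^{-\nu a}\|F\|$. By (24), the conditional expectation of $\|u_j-\bar u_j\|_\infty$ is at most $Ce^{-\nu a}$. Taking $g=1$ in (3) shows that $\bar u_j$ has conditional variance at least $ce^{da}$.

Thus, for either prescribed sign, with conditional probability at least $1/4$ we have $\|u_j\pm a'\|_\infty\le1$ for some $a'\ge e^{a/3}$.

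The event $\|u_0+6\log z\|_\infty\le1$ has probability at least $e^{-CM}$. Iterate the preceding step, keeping the layers negative until the last hyperprior layer, which we make positive. With prior probability at least $e^{-CM}$, we obtain $\|\theta-a\|_\infty\le1$ for some $a\ge\log^2n$.

For such $\theta$, the operator $T_\theta$ on $L^2$ has norm at most $Ce^{-da/2}$ and Hilbert–Schmidt norm at most $C$. Hence $\mathcal E(\theta)\le Cn^2e^{-da}\le1$, and Lemma 3.1 applies.

*Step 2: $\theta$ is regular.* We have $\|T_\theta\|_{L^2\to H^2}\le Ce^{C\|\theta\|_\infty}$ [6, Lemma 3.1]. Suppose that $\|u_{j-1}\|_\infty\le x$ with $x\ge1$. By (24) and Markov's inequality, $\|u_j\|_{C^{0,1/4}}\le e^{Cx}$ outside conditional probability $e^{-x}$.

Start from the Gaussian tail bound for $u_0$ at $x=\sqrt z$, and iterate. We obtain $\|\theta\|_{C^{0,1/4}}\le n^{o(1)}$ outside prior probability $Ce^{-\sqrt z}$. Since $M=o(\sqrt z)$, this bound holds a posteriori.

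*Step 3: the length-scale is short everywhere.* By Lemma 4.1, $\bar u^2\le CM/n$ a posteriori. Let $\theta$ satisfy the bound of Step 2, and suppose that $\min\theta\le\frac1{10}\log n$.

If $\theta<0$ everywhere, take $g=1$ in (3). Otherwise $\theta$ takes a value in $[0,\frac1{10}\log n]$ at some point. In that case take $g=\zeta_Q$, where $Q$ contains this point, has side $n^{-o(1)}$, and $\theta$ oscillates by at most one on it. In both cases,
$$\operatorname{Var}(\bar u\mid\theta)\ge n^{-3/10-o(1)}.$$
The conditional prior probability of $\bar u^2\le CM/n$ is then at most $n^{-1/3}=o(e^{-C_0M})$.

By (12), $\kappa\ge n^{1/10}$ everywhere a posteriori. Lemma 4.5 with $U=\mathbb T^d$ and $f=0$, followed by (12), completes the proof. ∎

The Galerkin approximations $u^N$ converge to $u$ in probability in $L^2$ [6, Theorem 3.6]. They therefore inherit these failures.

**Corollary.** *In the setting of Theorem 6.2 or Theorem 6.3, there are $c>0$ and integers $N_n$ with the following property. For every choice of $N\ge N_n$, the Galerkin posterior probability of $\{\|u^N-f_0\|\le c\}$ tends to zero in $P_0$-probability.*

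*Proof.* Fix $n$. The map $f\mapsto L_f$ is bounded and continuous from $L^2$ to $L^1(P_0)$. For bounded continuous $\Psi$, the prior expectation of $\Psi(u^N)L_{u^N}$ therefore converges in $L^1(P_0)$ to that of $\Psi(u)L_u$. Apply this with $\Psi=1$ and with a continuous cut-off of a small ball around $f_0$. Then choose $N_n$ so that, for all $N\ge N_n$, the two posterior expectations of the cut-off differ by at most $1/n$ in $P_0$-mean. ∎

## 7. Applications

### 7.1. Denoising and deconvolution

Denoising satisfies (5) with $t=0$. Periodic convolution satisfies it when the Fourier coefficients of the kernel have modulus comparable to $(1+|\xi|)^{-t}$. With one hyperprior layer, the posterior for the rectangular signal of [6] is consistent for $t<5/2$ and inconsistent for $t>5/2$. For a disc in the plane, the threshold is $t=1$. For a ball in three dimensions, the posterior is inconsistent for every $t\ge0$.

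### 7.2. X-ray tomography

Let $d\in\{2,3\}$, and let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on a period cell. Define $Af$ as the full-angle X-ray transform of $\chi f$. This smooth window replaces the sharp one used in [6]. The Sobolev estimates for the transform [24, Theorem II.5.1] give
$$\|Af\|\asymp\|\chi f\|_{H^{-1/2}(\mathbb R^d)}\asymp\|f\|_{H^{-1/2}(\mathbb T^d)},$$
so (5) holds with $t=1/2$.

In the plane, $3d+2t=7$. With one hyperprior layer, the posterior is consistent at every non-zero piecewise smooth image, including the Shepp–Logan phantom. In three dimensions, $3d+2t=10$. The posterior is inconsistent for a homogeneous ball surrounded by air, and tempering does not help.

Attenuation coefficients are non-negative, which allows a simple repair. Model the unknown by $u-b$, with any fixed constant $b>0$. This is equivalent to using the original prior with data $Y+bA1$ and true unknown $f_0+b$. By Theorem 5.2(ii), the posterior with one hyperprior layer is then consistent at every non-negative $f_0\in H^s$, $s>0$.

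## 8. Conclusion

We have shown that, for homogeneous objects and one hyperprior layer, consistency is decided by the sign of $3d+2t-8$. Above the threshold, the steep length-scale profile that resolves an edge continues into the empty background and produces oscillations that the data cannot remove. Convergence under mesh refinement passes this failure on to fine discretizations. For non-negative unknowns, a constant offset prevents it.

The negative results concern samples and credible balls in $L^2$. Fixed smooth functionals are still recovered, by Lemma 4.1, and we do not claim that the posterior mean is inconsistent. The results are asymptotic and do not give the noise level at which the collapse begins. The critical case $3d+2t=8$ remains open, as do objects with interior structure on a zero background above the threshold, and non-zero unknowns for $J\ge2$.
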